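# Training Samples as Pure States: Diffusion Models Learn the Sherrington–Kirkpatrick Model at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion-based generative modeling of the Sherrington–Kirkpatrick (SK) model on $d$ spins. Existing guarantees for score networks stop inside the high-temperature phase, and disorder chaos has been taken to imply that small score networks do not exist at inverse temperatures $\beta>1$.

We show that they exist at every temperature. A residual network of constant depth and width $O(d)$ approximates the score to any fixed accuracy per coordinate. It uses a constant number of stored samples to locate a pure state, and runs message passing inside that state. As a consequence, the SK model can be learned in polynomial time at every $\beta$, with arbitrarily small KL divergence per coordinate. For $\beta\le1.8$, the couplings and a constant number of samples also suffice to generate fresh samples in normalized Wasserstein distance. Stable algorithms that see only the couplings cannot do this for any $\beta>1$.

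## 1 Introduction

A diffusion model learns a distribution $\mu$ on $\mathbb R^d$ in two steps. It first fits the score $s_t=\nabla\log\mu_t$, where $\mu_t$ is the law of
$$z=\lambda_tx+\sigma_tg,\qquad x\sim\mu,\quad g\sim N(0,I_d),\quad(\lambda_t,\sigma_t^2)=(e^{-t},1-e^{-2t}).$$
It then discretizes the reverse diffusion driven by the fitted score. By Tweedie's formula,
$$s_t(z)=\big(\lambda_t\,\mathbb E[x\mid z]-z\big)/\sigma_t^2. \tag{Denoiser}$$
The first step therefore needs a small network that denoises almost optimally.

Mei and Wu [MW23] built such networks for graphical models by unrolling variational inference. Their central example is the SK model
$$\mu(x)=Z^{-1}e^{H(x)},\qquad H(x)=\tfrac\beta2\langle x,Jx\rangle,\qquad x\in\{\pm1\}^d, \tag{SK}$$
where $J\sim\mathrm{GOE}(d)$ has density proportional to $e^{-d\|J\|_F^2/4}$. They proved efficient score approximation for $\beta<1/4$ and conjectured it for $\beta<1$. For $\beta>1$ they argued that no efficient network representation exists, because disorder chaos rules out stable sampling algorithms [EMS22].

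Sampling for $\beta<1$ has since been settled, even in total variation [LSS26, HLY26, DHMR26]. For $\beta>1$ the couplings can be learned [CK24], but we know of no way to turn them into a generator. This is the regime in which the data are multimodal and their hierarchy of modes is hidden in $J$.

**A new perspective on low temperature.** Disorder chaos says that the modes move when $J$ is slightly perturbed. A learner does not have to compute the modes from $J$, because its training samples lie in them. We show that inside a mode, the joint law of the couplings and the sample is close to a spiked matrix model. The prior of that model comes from the Parisi measure, and its shape excludes an algorithmically hard phase.

**Our contributions.**

- For every $\beta$, we give an asymptotically Bayes-optimal denoiser and a formula for its error (Theorem 1).
- For every $\beta$, we obtain score networks of constant depth and linear width, a sample complexity of $O(d^2\log d)$, and a polynomial-time learner (Theorem 2 and Corollary 1). In the error metric of [MW23], this proves their conjecture for $\beta<1$ and refutes their assertion for $\beta>1$.
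- In normalized Wasserstein distance, we sample the posterior for every $\beta$ (Theorem 3), and $\mu$ itself for $\beta<\sqrt{13}/2$ (Theorem 4). Both use a constant number of training samples.

## 2 Preliminaries: the DDPM scheme and the Parisi measure

Functions and products of vectors act entrywise. We write
$$\bar a=d^{-1}\textstyle\sum_ia_i,\qquad R(a,b)=\overline{ab},\qquad\|a\|_d^2=\overline{a^2},\qquad D_a=\mathrm{diag}(a).$$
The quadratic Wasserstein distance for $\|\cdot\|_d$ is $\mathsf W_{2,d}$, and $\mathsf W_1$ is the usual distance on $\mathbb R$ or $\mathbb R^2$. Samples are independent given $J$, and $\mathbb P,\mathbb E$ include the randomness of $J$. Constants $C$ never depend on $d$ or on the parameter $k$ introduced below. A quantity is $o_k(1)$ if it vanishes when $d\to\infty$ and then $k\to\infty$.

**Empirical risk minimization and the ResNet class.** We use the networks of [MW23]:
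$$u^{(0)}=W_{\rm in}[z;1],\qquad u^{(\ell)}=u^{(\ell-1)}+W_1^{(\ell)}\mathrm{ReLU}(W_2^{(\ell)}u^{(\ell-1)}),$$
followed by a linear output layer. As there, the output is truncated by projecting the implied denoiser onto the ball of radius $\sqrt d$. Let $\mathcal F_A$ be the class with depth $A$, embedding and hidden widths $Ad$, and weight matrices of operator norm at most $A\sqrt d$. Given $n$ samples $x_i$ and independent noises $g_i$, set
$$\hat s_t=\arg\min_{s\in\mathcal F_A}\frac1n\sum_{i\le n}\big\|\sigma_t^{-1}g_i+s(\lambda_tx_i+\sigma_tg_i)\big\|_d^2. \tag{ERM}$$
By [MW23, Appendix A.3], with probability at least $1-1/d$,
$$\sup_{\mathcal F_A}|\text{empirical risk}-\text{population risk}|\le C(t,A)\sqrt{d^2\log d/n}. \tag{1}$$

**The discretization scheme.** Take a grid $0=t_0<\dots<t_N=T-\delta$ with steps $h_j=t_{j+1}-t_j\le\kappa\min\{1,T-t_{j+1}\}$ and $N=O((T+\log\delta^{-1})/\kappa)$. DDPM starts from $Y_0\sim N(0,I_d)$ and iterates, with fresh Gaussian vectors $g_j$,
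$$Y_{j+1}=e^{h_j}Y_j+2(e^{h_j}-1)\hat s_{T-t_j}(Y_j)+\sqrt{e^{2h_j}-1}\,g_j .$$
By [BDDD24], in the form of [MW23, Appendix A.2], the law $\hat\mu$ of $Y_N$ satisfies
$$\frac{\mathrm{KL}(\mu_\delta\|\hat\mu)}d\lesssim\sum_jh_j\,\mathbb E_{z\sim\mu_{T-t_j}}\|\hat s_{T-t_j}(z)-s_{T-t_j}(z)\|_d^2+\kappa^2N+\kappa T+e^{-2T}. \tag{2}$$

**The Parisi measure.** For a probability measure $\zeta$ on $[0,1]$, write $\zeta(s)=\zeta([0,s])$ and define
$$\partial_s\Phi+\tfrac{\beta^2}2\big(\Phi_{uu}+\zeta(s)\Phi_u^2\big)=0,\quad\Phi(1,u)=\log2\cosh u,\qquad\mathcal P(\zeta)=\Phi(0,0)-\tfrac{\beta^2}2\int_0^1s\zeta(s)\,ds.$$
From now on $\zeta$ is the unique minimizer [AC15b]. The Parisi formula [Tal06] states that $d^{-1}\log Z\to\mathcal P(\zeta)$ in probability.

Let $q=\max\operatorname{supp}\zeta$, which is zero for $\beta\le1$. Let $dU_s=\beta^2\zeta(s)\Phi_u(s,U_s)ds+\beta\,dB_s$ with $U_0=0$, and put
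$$M=\tanh U_q,\qquad V=1-M^2,\qquad\pi=\mathrm{Law}(M).$$
The optimality conditions [AC15a, Theorem 5] give
$$\mathbb EM^2=q<1,\qquad\beta^2\,\mathbb EV^2\le1. \tag{3}$$

**The overlaps.** Let $R_{ab}=R(x^a,x^b)$ for samples $x^0,x^1,\dots$ from $\mu$. Aronow and Lopatto [AL26, Theorems 1.1 and 1.2] prove that this array converges in law to $(\epsilon_a\epsilon_bQ_{ab})$. Here the $\epsilon_a$ are independent uniform signs, independent of $Q$. The array $Q$ is ultrametric, satisfies the Ghirlanda–Guerra identities, and has marginal law $\zeta$.

We use three consequences. Let $0<\eta'<\eta$, with $\eta<q$ if $q>0$.

- **(O1)** $\mathbb P(R_{12}\ge q+\eta)\to0$.
- **(O2)** $\mathbb P(R_{01}\ge q-\eta',\ R_{02}\ge q-\eta',\ R_{12}\le q-\eta)\to0$.
- **(O3)** For every $k$, $\ \lim_{K\to\infty}\liminf_d\mathbb P(\#\{1\le a\le K:R_{0a}>q-\eta\}\ge k)=1$.

The first two follow from the marginal law and ultrametricity. For (O3), the identities give
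$$\mathbb P\Big(\max_{1\le a\le K}Q_{0a}\le q-\eta\Big)=\prod_{j\le K}\Big(1-\frac{\zeta((q-\eta,q])}j\Big)\to0.$$
By exchangeability, infinitely many $a$ then have $Q_{0a}>q-\eta$. Infinitely many of those have $\epsilon_a=\epsilon_0$.

## 3 Diffusion models for the SK model

Put $\tau=\lambda_t^2/\sigma_t^2$ and $y=\lambda_tz/\sigma_t^2=\tau x+\sqrt\tau g$. The posterior is $\mu_y(x)\propto\mu(x)e^{\langle y,x\rangle}$, and we denote its mean by $m(y)$.

Our denoiser is tuned to a scalar channel. Given $M$, let $\xi\in\{\pm1\}$ have mean $M$, and let $G$ be an independent standard Gaussian. Define
$$f(c,u)=\frac{c+\tanh u}{1+c\tanh u},\qquad M_\gamma=f(M,\gamma\xi+\sqrt\gamma G),\qquad V_\gamma=1-M_\gamma^2,\qquad\mathsf e(\gamma)=\mathbb EV_\gamma.$$
Thus $M_\gamma$ is the posterior mean of $\xi$, and $\mathsf e(\gamma)$ is its mean squared error. By Lemma 2, the equation
$$\gamma=\tau+\beta^2\big(\mathsf e(0)-\mathsf e(\gamma)\big) \tag{4}$$
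has a unique solution $\gamma(\tau)\ge0$.

**Algorithm 1 (retrieval and message passing).** The inputs are $y$, a matrix $\hat J$, stored samples $x^1,\dots,x^K$, and integers $k,L$.

1. Let $\eta=k^{-2}$. Let $\psi$ equal $0$ below $q-\eta/2$, equal $1$ above $q-\eta/4$, and be linear in between. Set
$$w_a=\psi\big(R(y,x^a)/\tau\big),\qquad c=\frac{\sum_aw_ax^a}{\max\{k,\sum_aw_a\}}.$$
2. Let $\gamma^0=0$, $a_\ell=\beta^2(\mathsf e(0)-\mathsf e(\gamma^\ell))$, $b_\ell=\beta^2\mathsf e(\gamma^\ell)$ and $\gamma^{\ell+1}=\tau+a_\ell$. Starting from $m^{-1}=m^0=c$, iterate
$$m^{\ell+1}=f\big(c,\ y+\beta\hat J(m^\ell-c)-b_\ell(m^{\ell-1}-c)+a_\ell c\big). \tag{AMP}$$
3. Return $m^L$.

We call $\hat J$ *consistent* if $\|\hat J-J\|_{\rm op}\to0$ in probability. For fixed $\beta$, the algorithm of [CK24] recovers all off-diagonal entries of $J$ within $d^{-2}$, with probability tending to one, using polynomial time and samples. The diagonal of $J$ has vanishing norm. A consistent $\hat J$ can therefore be learned in polynomial time.

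**Theorem 1.** *Fix any $\beta,\tau>0$ and a consistent $\hat J$. Algorithm 1 satisfies*
$$\lim_{L\to\infty}\limsup_{k\to\infty}\limsup_{K\to\infty}\limsup_{d\to\infty}\mathbb E\|m^L-m(y)\|_d^2=0.$$
*Moreover, $\mathbb E\|x-m(y)\|_d^2\to\mathsf e(\gamma(\tau))$, and the empirical law of the coordinates of $m(y)$ converges in probability to the law of $M_{\gamma(\tau)}$.*

Unrolling Algorithm 1 gives the score network.

**Theorem 2.** *Fix any $\beta,t,\varepsilon>0$. For every sufficiently large integer $A$ there is a constant $C$ such that, for all large $d$ and all $n\ge Cd^2\log d$, the estimator (ERM) satisfies*
$$\mathbb E\|\hat s_t(z)-s_t(z)\|_d^2\le\varepsilon.$$

**Corollary 1.** *Fix any $\beta,\varepsilon>0$ and $\delta\in(0,1)$. There is a grid, independent of $d$, for which DDPM satisfies*
$$\mathbb E\,\mathrm{KL}(\mu_\delta\|\hat\mu)\le\varepsilon d$$
*for all large $d$. The scores may be obtained by (ERM) from $O(d^2\log d)$ samples. They may also be obtained by a polynomial-time algorithm from polynomially many samples, without access to $J$.*

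The proofs are in Appendix B. Running times count arithmetic operations, and scalars that depend only on $\beta$ and the accuracy parameters are precomputed.

### 3.1 Discussions

**Consistency with disorder chaos.** With its stored samples held fixed, Algorithm 1 is stable in $J$. The samples themselves are not stable in $J$. A lower bound for stable algorithms therefore places no restriction on trained weights.

**The role of memorization.** The network stores a number of samples that does not grow with $d$. They only identify the pure state. The variation within the state, which has entropy of order $d$, is reconstructed from the couplings.

### 3.2 Proof outline of Theorem 1

Take $k$ samples whose pairwise overlaps are near $q$, and center them at their own mean $c$. The terms of the Hamiltonian that are linear in $x^a-c$ cancel exactly. The joint law of $J$ and the samples then has an explicit density with respect to a model with $k$ planted spikes.

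An upper bound on the Thouless–Anderson–Palmer (TAP) free energy shows that this density is at most $e^{Cd\log k}$. The cost per sample, $Cd\log k/k$, is negligible. Transportation inequalities then transfer the analysis of (AMP) from the planted model to the true one.

This bounds the optimal error from above at every $\tau$. The integral of the bound over $\tau$ matches the entropy of $\mu$, so the bound is sharp. That last step needs (4) to have a single solution.

## 4 Generalization to sampling in Wasserstein distance

Normalized KL divergence does not detect order-one errors in the weights of the modes, but $\mathsf W_{2,d}$ does. It is also the distance in which stable algorithms with input $J$ fail for every $\beta>1$ [EMS22].

For $v\in[0,1]^d$, define $T_{-1}=0$, $T_0=I$, and
$$T_{j+1}=\beta JD_vT_j-\beta^2\bar vD_vT_{j-1},\qquad\Sigma^L(v)=\sum_{j=0}^LD_vT_j. \tag{5}$$
This matrix will approximate the posterior covariance. Put $\theta(\gamma)=1-\beta^2\mathbb EV_\gamma^2$, which is positive for $\gamma>0$ by Lemma 2.

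**Algorithm 2 (posterior sampling).** Given $y$ at level $\tau_0$, let $\hat m_0$ be the output of Algorithm 1, and let $\theta_0=\theta(\gamma(\tau_0))$. Fix a final level $\tau_1$ and a step size $h$. For $0\le j<(\tau_1-\tau_0)/h$:

1. Let $\hat v_j$ be the projection of $1-\hat m_j^2$ onto the ball $\{v:\beta^2\|v\|_d^2\le1-\theta_0/2\}$.
2. Let $\hat m_{j+1}$ be the projection of $\hat m_j+\sqrt h\,\Sigma^L(\hat v_j)g_j$ onto $[-1,1]^d$. Here $g_j\sim N(0,I_d)$ is fresh, and $\hat J$ replaces $J$ in (5).

Return the sign of the last iterate.

With fixed parameters this takes $O(d^2)$ operations. Let $\hat\nu_y$ be the law of the output given all inputs.

**Theorem 3.** *Fix any $\beta,\tau_0,\varepsilon>0$ and a consistent $\hat J$. There are parameters independent of $d$ for which $\limsup_d\mathbb E\,\mathsf W_{2,d}^2(\hat\nu_y,\mu_y)\le\varepsilon$.*

To sample $\mu$ itself, we need $\mu_y$ to forget everything except the pure state as $\tau_0\to0$. The following condition ensures this.

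**Assumption 1.** Either $\beta^2\mathbb EV^2<1$, or $4\,\mathbb EV^2<5\,\mathbb EV^3$.

**Theorem 4.** *Let Assumption 1 hold, and fix $\varepsilon>0$. There is an $O(d^2)$-time algorithm that receives a consistent $\hat J$ and a number of samples depending only on $(\beta,\varepsilon)$, and whose output law $\hat\mu$, conditional on these inputs, satisfies*
$$\limsup_d\mathbb E\,\mathsf W_{2,d}^2(\hat\mu,\mu)\le\varepsilon.$$

Because $\hat\mu$ is conditional on the training set, returning a training sample does not meet this guarantee.

**Verifying the assumption.** The condition holds well inside the spin glass phase.

**Lemma 1.** *Assumption 1 holds for $\beta<\sqrt{13}/2=1.802\ldots$. For $\beta>1$ it is equivalent to $\zeta(\{q\})>1/2$.*

The results of this section are proved in Appendix C.

## 5 Other related work

**Sampling the SK model.** El Alaoui, Montanari and Sellke [EMS22] combined stochastic localization, message passing and planting at high temperature. Their planted model is contiguous to the true one, which fails for $\beta>1$. Algorithm 2 drives the posterior mean with an approximate covariance, as in potential Hessian ascent [DLSS26, LSS26]. For $\beta>1$, Glauber dynamics started from one Gibbs sample is known to mix in time $\exp(d^{1-c})$ for a small constant $c>0$ [OAI26].

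**Learning to sample.** Koehler, Lee and Vuong [KLV25] use training samples to initialize Markov chains under a higher-order spectral gap. Risteski and Vuong [RV26] show that samples and parameters together do not suffice for worst-case Ising models, under a cryptographic assumption. Ghio et al. [GDKZ23] relate failures of diffusion samplers to hard phases of denoising.

**Pure states and variational inference.** The use of many nearly orthogonal replicas is due to Subag [Sub18], and to Chen, Panchenko and Subag [CPS18] for Ising spins. Lemma 4 is a perturbed form of the TAP upper bound of Chen and Panchenko [CP18]. Related magnetization laws appear in [AL26]. The log-concave factorization in Lemma 2 appears in Lopatto's proof of full replica symmetry breaking [Lop26].

**Other borrowed ideas.** Proving optimality of message passing by integrating its error follows Deshpande, Abbe and Montanari [DAM17]. Driving two localization processes with the same noise is the parallel coupling used by Klartag and Lehec [KL25].

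## 6 Discussions

**Limitations.** Our errors are normalized by dimension, and we do not quantify how the constants depend on $\varepsilon$. For $\beta>1$ the proofs rely on the recent preprint [AL26], and Lemma 1 also uses [Lop26]. Theorem 4 is the only theorem that we have not proved for all $\beta$. The physics computation quoted in [Lop26] gives $\zeta(\{q\})\approx0.45$ as $\beta\to\infty$, so very low temperatures probably need a different coupling.

**Future directions.** It is open whether polynomially many samples allow efficient generation in total variation for $\beta>1$. It is also open whether gradient descent on (ERM) finds a network like ours.

## Appendix A. Technical preliminaries

### A.1 The scalar channel

Let $\mathsf h(a)$ be the entropy of a sign with mean $a$, and put
$$\mathsf S_\beta=\mathbb E\,\mathsf h(M)-\tfrac{\beta^2}4(1-q)^2.$$

We approximate $\zeta(\cdot)$ in $L^1$ by a step function equal to $z_j$ on $[q_j,q_{j+1})$ and to $1$ on $[q,1]$. Here $0=q_0<\dots<q_r=q$ and $0<z_0<\dots<z_r=1$, with $r=0$ if $q=0$. Let $\varphi_j$ be the density of $N(0,\beta^2(q_{j+1}-q_j))$, and set
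$$\Psi_r=\log2\cosh,\qquad\Psi_j=z_j^{-1}\log\big(\varphi_j*e^{z_j\Psi_{j+1}}\big). \tag{6}$$
These functions are even and convex. By the Cole–Hopf transform, the Parisi functional of the step function is
$$\Psi_0(0)-\tfrac{\beta^2}4\sum_{j<r}z_j(q_{j+1}^2-q_j^2)+\tfrac{\beta^2}4(1-q)^2. \tag{7}$$
Its diffusion, observed at the times $q_j$, is the Markov chain with kernels
$$\varphi_j(u'-u)\,e^{z_j(\Psi_{j+1}(u')-\Psi_j(u))}. \tag{8}$$
As the approximation is refined, (7) tends to $\mathcal P(\zeta)$ and the law of $\tanh U_{q_r}$ tends to $\pi$. These standard facts are collected in [Lop26, Section 2].

**Lemma 2.** *The function $\theta$ is strictly increasing, with $\theta(0)\ge0$ and $\theta'=\beta^2\mathbb E[6V_\gamma^3-4V_\gamma^2]$. Equation (4) has a unique solution, $\gamma^\ell\uparrow\gamma(\tau)$, and $d\tau=\theta\,d\gamma$. Finally,*
$$\tfrac12\int_0^\infty\mathsf e(\gamma(\tau))\,d\tau=\mathsf S_\beta.$$

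*Proof.* Consider first a step function. By (8), the law of $U_{q_j}$ is $e^{z_j\Psi_j}\varrho_j$, where $\varrho_0$ is a multiple of $\delta_0$ and
$$\varrho_{j+1}=e^{-(z_{j+1}-z_j)\Psi_{j+1}}\,(\varphi_j*\varrho_j).$$
By Prékopa's theorem, each $\varrho_j$ is even and log-concave.

The pair $(U_q,\xi)$ has law $e^{u\xi}\varrho_r(du)$. For $\gamma>0$, the variable $\operatorname{arctanh}M_\gamma=U_q+\gamma\xi+\sqrt\gamma G$ therefore has density proportional to $\varrho(u)\cosh u$, where $\varrho=\varrho_r*N(0,\gamma)$. Both $\varrho$ and $\operatorname{sech}^2$ decrease in $|u|$. Chebyshev's association inequality gives
$$\frac{\mathbb EV_\gamma^3}{\mathbb EV_\gamma^2}=\frac{\int\varrho\operatorname{sech}^5}{\int\varrho\operatorname{sech}^3}\ge\frac{\int\operatorname{sech}^5}{\int\operatorname{sech}^3}=\frac34.$$
This inequality passes to the limit $\zeta$.

Realize the channel with Brownian noise, so that $dM_\gamma=V_\gamma\,dB_\gamma$ for the innovation process $B$. Itô's formula gives $\mathsf e'=-\mathbb EV_\gamma^2$ and the stated formula for $\theta'$. Hence $\theta'\ge\beta^2\mathbb EV_\gamma^2/2>0$, and $\theta(0)\ge0$ by (3).

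The map $\gamma\mapsto\gamma-\beta^2(\mathsf e(0)-\mathsf e(\gamma))$ has derivative $\theta$, so it is a bijection of $[0,\infty)$. The sequence $\gamma^\ell$ is increasing and bounded, so it converges to the solution of (4). The I-MMSE identity [GSV05] gives $\frac12\int\mathsf e\,d\gamma=\mathbb E\,\mathsf h(M)$. Thus $\frac12\int\mathsf e\,(1+\beta^2\mathsf e')\,d\gamma=\mathsf S_\beta$. ∎

### A.2 Continuity of the iteration

**Lemma 3.** *Fix $\tau,L$. There is a nondecreasing function $\omega$, independent of $d$, with $\omega(0+)=0$ and the following property. Suppose that*

- *$\|y\|_d\le\tau+2\sqrt\tau$ and $\|J\|_{\rm op},\|J'\|_{\rm op}\le4$;*
- *$c,c'\in[-1,1]^d$ and $\|c-c'\|_d+\|J-J'\|_{\rm op}\le\rho$;*
- *$\tilde f$ takes values in $[-1,1]$, and $|\tilde f-f|\le\rho$ on $[-1,1]\times[-1/\rho,1/\rho]$.*

*Then the outputs of (AMP) run with $(c,J,f)$ and with $(c',J',\tilde f)$ differ by at most $\omega(\rho)$ in $\|\cdot\|_d$.*

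*Proof.* In both runs, the second argument of the nonlinearity has $\|\cdot\|_d\le C$. For any $u_0$, all but a fraction $C/u_0^2$ of its coordinates lie in $[-u_0,u_0]$. The function $f$ is Lipschitz on $[-1,1]\times[-u_0,u_0]$, and the remaining coordinates contribute at most $C/u_0$. Induct on $\ell$, letting $\rho\to0$ and then $u_0\to\infty$ at each step. ∎

## Appendix B. Proofs for Section 3

### B.1 An upper bound on the TAP free energy

For $m\in[-1,1]^d$, let $\pi_m$ be the empirical law of its coordinates, and put
$$F(m)=H(m)+\sum_i\mathsf h(m_i)+\tfrac{\beta^2}4d(1-q)^2.$$

**Lemma 4.** *For each $\varepsilon>0$, with probability tending to one, every $m\in[-1,1]^d$ with $\|m\|_d^2=q$ satisfies*
$$F(m)/d\le\mathcal P(\zeta)-\tfrac14\mathsf W_1^2(\pi_m,\pi)+\varepsilon.$$

*Proof.* If $q=0$, then $m=0$ and $F(0)/d=\mathcal P(\delta_0)$. Let $q>0$. Fix a step approximation, a 1-Lipschitz function $\phi$, and $\lambda\in[0,1]$.

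Let $(v_\alpha)_{\alpha\in\mathbb N^r}$ be the Ruelle cascade with parameters $z_0,\dots,z_{r-1}$. Put $q_{\alpha\alpha'}=q_j$ when $\alpha,\alpha'$ share exactly $j$ initial digits. Take independent centered Gaussian fields $g_i(\alpha)$ with covariance $\beta^2q_{\alpha\alpha'}$, and $g_0(\alpha)$ with covariance $d\beta^2q_{\alpha\alpha'}^2/2$.

Compare the processes $H(m)+g_0(\alpha)$ and $\sum_{i=1}^dg_i(\alpha)m_i$. The covariance of the first minus that of the second is
$$\tfrac{d\beta^2}2\big(R(m,m')-q_{\alpha\alpha'}\big)^2\ge0,$$
and it vanishes on the diagonal. Add $\log v_\alpha+\sum_i(\mathsf h+\lambda\phi)(m_i)$ to both processes. Slepian's inequality, applied conditionally on the weights, gives
$$\mathbb E\max_m\Big[H(m)+\sum_i(\mathsf h+\lambda\phi)(m_i)\Big]+\mathbb E\max_\alpha\big[\log v_\alpha+g_0(\alpha)\big]\le\mathbb E\log\sum_\alpha v_\alpha e^{\sum_i\Psi_r^\lambda(g_i(\alpha))},$$
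where $\Psi_r^\lambda(u)=\max_{|a|\le1}[ua+\mathsf h(a)+\lambda\phi(a)]$.

By the cascade formula [Pan13, Theorem 2.9], the right side is $d\Psi_0^\lambda(0)$, with $\Psi_j^\lambda$ given by the recursion in (6). The same formula gives
$$\mathbb E\log\sum_\alpha v_\alpha e^{g_0(\alpha)}=\tfrac{d\beta^2}4\sum_{j<r}z_j(q_{j+1}^2-q_j^2).$$
The normalized weights $v_\alpha e^{g_0(\alpha)}$ have the law of $(v_\alpha)$ up to reordering [Pan13, Theorem 4.4]. Replacing this last sum over $\alpha$ by its largest term therefore costs a constant independent of $d$.

Since $\mathsf h''\le-1$, we have $\Psi_r^\lambda(u)\le\Psi_r(u)+\lambda\phi(\tanh u)+\lambda^2/2$. Since $z_j\le1$, Jensen's inequality and (8) give
$$e^{(\Psi_j^\lambda-\Psi_j)(U_{q_j})}\le\mathbb E\big[e^{(\Psi_{j+1}^\lambda-\Psi_{j+1})(U_{q_{j+1}})}\,\big|\,U_{q_j}\big].$$
Iterating and applying Hoeffding's lemma yields $\Psi_0^\lambda(0)\le\Psi_0(0)+\lambda\mathbb E\phi(\tanh U_{q_r})+\lambda^2$.

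Now use (7), refine the approximation, and apply Gaussian concentration to the maximum. With probability tending to one, for all $m$,
$$F(m)/d+\lambda\big(\overline{\phi(m)}-\mathbb E\phi(M)\big)\le\mathcal P(\zeta)+\lambda^2+\varepsilon/2.$$
Apply this on a finite net of pairs $(\phi,\lambda)$ with $\phi(0)=0$. Kantorovich duality and the choice $\lambda=\mathsf W_1(\pi_m,\pi)/2$ finish the proof. ∎

### B.2 Planting a cluster

Fix $\tau,L$, and let $\eta=k^{-2}$ with $k$ large. A family of points of $\{\pm1\}^d$ is a *cluster* if all its pairwise overlaps are within $\eta$ of $q$. Define
$$\mathcal L(x,c)=\mathbb E_g\,\mathsf W_1\Big(\tfrac1d\sum_i\delta_{(x_i,m_i^L)},\ \mathrm{Law}(\xi,M_{\gamma^L})\Big),$$
where $m^L$ is the output of (AMP) with center $c$, matrix $J$, and $y=\tau x+\sqrt\tau g$.

**Proposition 1.** *There are positive numbers $\varepsilon_k\to0$ with the following property. Let $x^1,\dots,x^k$ be samples with mean $c$. For each large $k$, with probability tending to one, either they do not form a cluster or*
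$$\frac1k\sum_a\mathcal L(x^a,c)\le\varepsilon_k\qquad\text{and}\qquad-\frac1{kd}\sum_a\log\mu(x^a)\ge\mathsf S_\beta-\varepsilon_k. \tag{9}$$

*Proof.* Let $X$ be the $d\times k$ matrix of samples, and let $Y=X-c\mathbf1^\top$.

**Step 1: an exact density.** Since $Y\mathbf1=0$,
$$\sum_aH(x^a)=kH(c)+\tfrac\beta2\langle J,YY^\top\rangle. \tag{10}$$
Define a planted law $\mathbb Q$ of $(c,X,J)$ as follows.

- The vector $c$ is uniform on $\{-1,-1+2/k,\dots,1\}^d$.
- Given $c$, the entries $X_{ia}$ are independent signs with mean $c_i$.
- The matrix is $J=J_0+\beta YY^\top/d$, with $J_0$ an independent GOE matrix.

If $c=X\mathbf1/k$, then $\mathbb Q(X\mid c)=e^{-k\sum_i\mathsf h(c_i)}$. Completing the square in the GOE density therefore gives
$$\frac{d\mathbb P}{d\mathbb Q}=\mathbf1_{\{c=X\mathbf1/k\}}(k+1)^d\exp\Big\{k\Big[H(c)+\sum_i\mathsf h(c_i)-\log Z\Big]+\frac{\beta^2}{4d}\|Y^\top Y\|_F^2\Big\}.$$

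For a cluster, $X^\top X/d$ is within $1/k$ of $q\mathbf1\mathbf1^\top+(1-q)I$ in Frobenius norm. Hence
$$\|Y\|_{\rm op}^2\le2d,\qquad\|Y^\top Y/d\|_F^2\le k(1-q)^2+3,\qquad q<\|c\|_d^2\le q+2/k. \tag{11}$$

Let $\mathcal G$ be the event that $\|J\|_{\rm op}\le3$, that $|d^{-1}\log Z-\mathcal P(\zeta)|\le1/k$, and that Lemma 4 holds with $\varepsilon=1/k$. Its probability tends to one.

Shrink $c$ to have $\|\cdot\|_d^2=q$. This moves it by at most $\sqrt{2/k}$, increases its entropy term, and on $\mathcal G$ changes $H$ by at most $Cd/k$. So on $\mathcal G$, every cluster satisfies
$$F(c)-\log Z\le d\big(C/k-\mathsf W_1^2(\pi_c,\pi)/8\big), \tag{12}$$
$$\frac{d\mathbb P}{d\mathbb Q}\le\exp\big\{Cd\log k-kd\,\mathsf W_1^2(\pi_c,\pi)/8\big\}. \tag{13}$$
Integrate (13) against $\mathbb Q$. Outside an event of vanishing probability, a cluster has $\mathsf W_1^2(\pi_c,\pi)\le C'\log k/k$.

**Step 2: a coupling.** Let $\mathcal E$ be any event in $(J,X)$ on which $X$ is a cluster, with probability bounded below along a subsequence. We show that (9) holds with conditional probability at least $1/2$ given $\mathcal E$, for numbers $\varepsilon_k$ that do not depend on $\mathcal E$. Applying this to the failure event proves the proposition.

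Remove from $\mathcal E$ the exceptional events of Step 1, and work under $\mathbb P(\cdot\mid\mathcal E)$. By (13), its relative entropy with respect to $\mathbb Q$ is at most $Cd\log k$ for large $d$. By the chain rule, the same bound holds for the mean conditional relative entropies of $X$ given $c$, and of $J$ given $(c,X)$.

We use two transportation inequalities [BLM13, Chapter 8]. Talagrand's bounds the squared transport distance to a standard Gaussian by $2\,\mathrm{KL}$. Marton's bounds the Hamming transport distance to a product measure on $kd$ coordinates by $\sqrt{kd\,\mathrm{KL}/2}$. They give
$$J=J_0+\beta YY^\top/d+E,\qquad\mathbb E\|E\|_F^2\le C\log k,\qquad\mathbb E\|X-\tilde X\|_F^2\le Cd\sqrt{k\log k}.$$
Here $J_0$ is GOE and independent of $X$, and $\tilde X$ has law $\mathbb Q(\cdot\mid c)$ given $c$. We make the two couplings conditionally independent given $X$. Then $J_0$ is independent of $(X,\tilde X)$.

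Put $\tilde Y=\tilde X-c\mathbf1^\top$ and $\tilde J=J_0+\beta\tilde Y\tilde Y^\top/d$. By the law of large numbers, $\|\tilde Y\|_{\rm op}^2\le2d$ with probability tending to one. Then $\|J-\tilde J\|_F\le\|E\|_F+C\|X-\tilde X\|_F/\sqrt d$. By Markov's inequality, with probability $1-o_k(1)$,
$$\|E\|_F+\|J-\tilde J\|_F+\|X-\tilde X\|_F/\sqrt d\le k^{1/3}. \tag{14}$$

**Step 3: state evolution in the planted model.** Take independent noises $g^a$, and let $\tilde y^a=\tau\tilde x^a+\sqrt\tau g^a$. Let $\tilde m^{a,\ell}$ be the iterates of (AMP) with inputs $(\tilde y^a,\tilde J,c)$. For this run, use the coefficients $\tilde a_\ell,\tilde b_\ell,\tilde\gamma^\ell$ computed from the prior $\pi_c$ in place of $\pi$. Condition on $c$. By passing to subsequences, we may assume that $\pi_c$ converges.

Consider the auxiliary iteration with $p^{a,0}=w^{a,1}=0$ and
$$p^{a,\ell}=f\big(c,\ \tilde y^a+\tilde a_{\ell-1}\tilde x^a+w^{a,\ell}\big)-c,\qquad w^{a,\ell+1}=\beta J_0p^{a,\ell}-\tilde b_\ell\,p^{a,\ell-1}.$$
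We apply state evolution with $k$ columns [JM13, Theorem 1]. It requires a Lipschitz row-wise nonlinearity, and a memory coefficient equal to $\beta^2$ times its mean Jacobian. It states that the empirical law of the rows of $w^{\cdot,\ell+1}$ converges, with second moments, to a centered Gaussian vector. This vector is independent of the side information $(c,\tilde X,g)$, and has covariance $\beta^2\lim R(p^{a,\ell},p^{b,\ell})$.

Suppose inductively that the covariance of $w^{\cdot,\ell}$ is $\tilde a_{\ell-1}I_k$. Given $c_i$, the $k$ columns are then independent copies of the scalar channel at level $\tilde\gamma^\ell$, and each $p_i^{a,\ell}$ is a centered posterior mean. Since $\partial_uf=1-f^2$, the required memory coefficient is $\tilde b_\ell I_k$. Also,
$$\beta^2R(p^{a,\ell},p^{b,\ell})=\tilde a_\ell\mathbf1_{a=b}+o_{\mathbb P}(1),\qquad\beta^2R(p^{a,\ell},\tilde x^b-c)=\tilde a_\ell\mathbf1_{a=b}+o_{\mathbb P}(1). \tag{15}$$
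The first relation closes the induction. By the second, the spikes contribute $\tilde a_\ell(\tilde x^a-c)$ to $\beta\tilde Jp^{a,\ell}$, up to a vanishing error. A further induction gives $\|\tilde m^{a,\ell}-c-p^{a,\ell}\|_d\to0$ in probability.

The scalar recursion is continuous in the prior, and $\mathsf W_1(\pi_c,\pi)=o_k(1)$. So the two sets of coefficients differ by $o_k(1)$. The empirical law of $(\tilde x^a,\tilde m^{a,L})$ is within $o_k(1)$ of the law of $(\xi,M_{\gamma^L})$.

**Step 4: transfer to the true model.** Let $m^{a,\ell}$ be the true iterates, with the same noises $g^a$. By (15), the matrix $P^\ell$ with columns $\tilde m^{a,\ell}-c$ has $\|P^\ell\|_{\rm op}^2\le2d$ with probability tending to one. On (14),
$$\frac1{kd}\|(J-\tilde J)P^\ell\|_F^2\le2k^{-1/3}.$$
Let $\Delta_\ell^2=k^{-1}\sum_a\|m^{a,\ell}-\tilde m^{a,\ell}\|_d^2$. Since $f$ is 1-Lipschitz in $u$,
$$\Delta_{\ell+1}\le3\beta\Delta_\ell+\beta^2\Delta_{\ell-1}+o_k(1),\qquad\Delta_{-1}=\Delta_0=0.$$
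Thus $\Delta_L=o_k(1)$ with probability $1-o_k(1)$. The loss is bounded, so Step 3 and (14) give $\mathbb E\,k^{-1}\sum_a\mathcal L(x^a,c)=o_k(1)$. Markov's inequality gives the first half of (9).

For the second half, (10) and (12) imply
$$-\frac1{kd}\sum_a\log\mu(x^a)\ge\overline{\mathsf h(c)}+\frac{\beta^2}4(1-q)^2-\frac Ck-\frac\beta{2kd}\langle J,YY^\top\rangle.$$
By (11), (14) and the independence of $J_0$ from $Y$,
$$\langle J,YY^\top\rangle\le\beta kd(1-q)^2+Cdk^{5/6}+o_{\mathbb P}(d).$$
Since $\overline{\mathsf h(c)}=\mathbb E\,\mathsf h(M)+o_k(1)$, the lower bound is $\mathsf S_\beta-o_k(1)$. ∎

### B.3 Proof of Theorem 1

By Lemma 3 we may take $\hat J=J$.

**Averages over a cluster.** Let $p,p'$ be probability vectors on a cluster of any size, with entries at most $1/k$. Expanding the Gram matrix gives
$$\Big\|\sum_a(p_a-p'_a)x^a\Big\|_d^2\le\|p-p'\|_2^2+4\eta\le3/k. \tag{16}$$

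**From clusters to a single sample.** For a fixed set $I$ of $k$ stored samples, let $c^I$ be their mean. Let $\mathcal A_I$ be the event that $R(x,x^a)\ge q-\eta/2$ for all $a\in I$ and
$$\mathcal L(x,c^I)>2\varepsilon_k+\omega(\sqrt{3/k}).$$
We claim that $\mathbb P(\mathcal A_I)\to0$.

Take $k$ conditionally independent copies of $x$. By Jensen's inequality, they all satisfy the event with probability at least $\mathbb P(\mathcal A_I)^k$. By (O1) and (O2), outside an event of vanishing probability, they then form a cluster together with the samples in $I$. By (16), their mean is within $\sqrt{3/k}$ of $c^I$. By Lemma 3 they violate (9), so Proposition 1 proves the claim.

The same argument applies with the loss condition replaced by $-d^{-1}\log\mu(x)<\mathsf S_\beta-\varepsilon_k$. For fixed $K$, both conclusions hold simultaneously for all $I$.

**Retrieval.** By (O3), with probability tending to one as $d\to\infty$ and then $K\to\infty$, some $I$ has $R(x,x^a)>q-\eta/8$ for all $a\in I$. Choose the first such $I$. This choice does not depend on $g$.

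We have $R(y,x^a)/\tau=R(x,x^a)+o_{\mathbb P}(1)$. Thus, with probability tending to one, $w_a=1$ on $I$, and $R(x,x^a)\ge q-2\eta/3$ whenever $w_a>0$. By (O1), (O2) and (16), the retrieved center is within $\sqrt{3/k}$ of $c^I$. Lemma 3 gives
$$\lim_{k\to\infty}\limsup_{K\to\infty}\limsup_{d\to\infty}\mathbb E\,\mathsf W_1\Big(\tfrac1d\sum_i\delta_{(x_i,m_i^L)},\ \mathrm{Law}(\xi,M_{\gamma^L})\Big)=0. \tag{17}$$
Since $-\log\mu\ge0$, we also obtain $\liminf_dd^{-1}\mathbb E[-\log\mu(x)]\ge\mathsf S_\beta$.

**Optimality.** Let $e_d(\tau)=\mathbb E\|x-m(y)\|_d^2$. Given $J$, the stored samples are independent of $(x,y)$. Therefore
$$\mathbb E\|x-m^L\|_d^2=e_d(\tau)+\mathbb E\|m^L-m(y)\|_d^2. \tag{18}$$
By (17) and Lemma 2, $\limsup_de_d(\tau)\le\mathsf e(\gamma(\tau))$ for every $\tau>0$. On the other hand, the I-MMSE identity gives
$$\liminf_d\tfrac12\int_0^\infty e_d\,d\tau=\liminf_dd^{-1}\mathbb E[-\log\mu(x)]\ge\mathsf S_\beta=\tfrac12\int_0^\infty\mathsf e(\gamma(\tau))\,d\tau.$$
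The estimator $\operatorname{sign}(y)$ shows that $e_d(\tau)\le4e^{-\tau/2}$. By dominated convergence, the positive part of $e_d-\mathsf e\circ\gamma$ tends to zero in $L^1$. By the last display, so does the negative part.

Each $e_d$ is monotone and the limit is continuous, so convergence holds at every $\tau>0$. The remaining assertions follow from (17) and (18). ∎

### B.4 Proofs of Theorem 2 and Corollary 1

Choose $L,k,K$ by Theorem 1, and suppose that $\|J\|_{\rm op}\le3$. We write $J$ and $K$ auxiliary samples into the weights. The input layer stores $z$, the constant $1$, the $K$ numbers $R(y,x^a)/\tau$, and $O(L)$ zero registers of length $d$.

A residual block can write into a zero register any one-hidden-layer ReLU function of the current state. Clipping to an interval is such a function. By universal approximation, so are uniform approximations of the following maps:

- the continuous map from the $K$ overlaps, clipped to $[-1,1]$, to the normalized retrieval weights;
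- the function $f$ on $[-1,1]\times[-1/\rho,1/\rho]$, applied entrywise.

The first needs $O(1)$ hidden units and the second needs $O(d)$. We clip $c$ and each $m^\ell$ to $[-1,1]^d$. All other operations in Algorithm 1 are linear in the state, as is the output $(\lambda_tm^L-z)/\sigma_t^2$.

Every weight matrix has operator norm $O(\sqrt d)$, and the truncation is inactive. So the network lies in $\mathcal F_A$ for all large $A$. Truncated scores have bounded error, so events of vanishing probability do not contribute. Lemma 3 and Theorem 1 give
$$\mathbb E\inf_{s\in\mathcal F_A}\mathbb E_z\|s(z)-s_t(z)\|_d^2\le\varepsilon/2.$$
The population risk in (ERM) equals the score error plus a constant. The bound (1) now proves Theorem 2.

For Corollary 1, choose $T$ and then $\kappa$ to make the last three terms of (2) small. Apply Theorem 2 at the finitely many grid times. For the polynomial-time version, learn $\hat J$ by [CK24], and use Algorithm 1 in (Denoiser). ∎

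## Appendix C. Proofs for Section 4

We condition throughout on $\|J\|_{\rm op}\le3$, an event of probability tending to one.

Realize the observations as $y_\tau=\tau x+B'_\tau$, with $B'$ a Brownian motion. Let $m_\tau$ and $\Sigma_\tau$ be the mean and covariance of $\mu_{y_\tau}$, and put $v_\tau=1-m_\tau^2$. For the innovation Brownian motion $B$, the filtering equations are
$$dy_\tau=m_\tau\,d\tau+dB_\tau,\qquad dm_\tau=\Sigma_\tau\,dB_\tau. \tag{19}$$
Integrals below are over a fixed interval $[\tau_0,\tau_1]\subset(0,\infty)$. We abbreviate $\gamma=\gamma(\tau)$ and $\theta=\theta(\gamma)\ge\theta_0$. Theorem 1 and Lemma 2 give
$$\beta^2\|v_\tau\|_d^2\xrightarrow{\ \mathbb P\ }1-\theta,\qquad\frac1d\,\mathbb E\int\|\Sigma_\tau\|_F^2\,d\tau=e_d(\tau_0)-e_d(\tau_1)\to\int\frac{\mathbb EV_\gamma^2}\theta\,d\tau. \tag{20}$$

### C.1 Approximating the posterior covariance

**Lemma 5.** *For fixed $j,l$, uniformly over $v,v'\in[0,1]^d$ and $w\in[-1,1]^d$,*
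$$\tfrac1d\operatorname{tr}\big(T_j(v)^\top D_wT_l(v')\big)=\mathbf1_{j=l}\,\bar w\,(\beta^2\overline{vv'})^j+o_{\mathbb P}(1).$$
*Consequently, with $G_L(u)=\sum_{j=0}^Lu^j$,*
$$\tfrac1d\operatorname{tr}\big(\Sigma^L(v)^\top D_w\Sigma^L(v')\big)=\overline{wvv'}\,G_L(\beta^2\overline{vv'})+o_{\mathbb P}(1). \tag{21}$$

*Proof.* Take deterministic vectors, and pass to a subsequence along which their joint empirical law converges. Then $J$ converges to a semicircular element that is free from the diagonal matrices [AGZ10, Theorem 5.4.5].

Let $\mathcal H$ be the $L^2$ space of the limiting law. The limit is realized on $\bigoplus_{j\ge1}\mathcal H^{\otimes j}$, with the state given by $1\in\mathcal H$. Diagonal matrices act on the first factor, and the semicircular element acts by
$$p_0\otimes\dots\otimes p_j\mapsto1\otimes p_0\otimes\dots\otimes p_j+\mathbf1_{j\ge1}\,\bar p_0\;p_1\otimes\dots\otimes p_j.$$
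By induction, (5) gives $T_j(v)1=\beta^j\,1\otimes v^{\otimes j}$. Taking inner products proves the formula for deterministic vectors.

On $\{\|J\|_{\rm op}\le3\}$, the normalized trace is $C/\sqrt d$-Lipschitz in $J$ for the Frobenius norm. By Gaussian concentration, a deviation of fixed size has probability $e^{-\Omega(d^2)}$. The trace is also $C$-Lipschitz in $(v,v',w)$ for the sup norm. A union bound over a net of size $e^{O(d)}$ gives uniformity. ∎

**Lemma 6.** $\ \lim_{L\to\infty}\limsup_dd^{-1}\,\mathbb E\int\|\Sigma_\tau-\Sigma^L(v_\tau)\|_F^2\,d\tau=0.$

*Proof.* **Step 1: differentiate the fixed point equation.** Let $c$ be the center retrieved at level $\tau_0$. The center retrieved at any other fixed level differs from it by $o_{\mathbb P}(1)$. Put $b=\beta^2\mathsf e(\gamma)$ and $a=\beta^2\mathsf e(0)-b$, and define
$$u_\tau=y_\tau+(\beta J-b)(m_\tau-c)+ac,\qquad r_\tau=m_\tau-f(c,u_\tau).$$
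Apply Theorem 1 to three consecutive iterates of (AMP), and use the reverse Fatou lemma in $\tau$. For any $\varepsilon>0$ we can choose $k,K$ so that $\limsup_d\mathbb E\int\|r_\tau\|_d^2\,d\tau\le\varepsilon^2$.

By (19) and Itô's formula, the martingale part of $r$ is $N'dB$, where
$$N'=\Sigma-D_{1-f(c,u)^2}\big(I+(\beta J-b)\Sigma\big).$$
The drift of $r$ has $\ell^1$ norm at most $C(d+\|\Sigma\|_F^2)$.

For $\rho\in(0,1)$, apply Itô's formula to $\sum_i(r_i^2+\rho^2)^{1/2}$. Each summand is convex and 1-Lipschitz, with second derivative at least $1/(3\rho)$ on $|r_i|\le\rho$. By (20),
$$\mathbb E\int\sum_i\mathbf1_{\{|r_i|\le\rho\}}\|N'_{i\cdot}\|_2^2\,d\tau\le C\rho d.$$
The remaining rows form a matrix of rank at most $\|r\|_2^2/\rho^2$. The nuclear norm satisfies $\|\cdot\|_*\le\sqrt{\mathrm{rank}}\,\|\cdot\|_F$, so
$$\limsup_dd^{-1}\,\mathbb E\int\|N'\|_*\,d\tau\le C(\sqrt\rho+\varepsilon/\rho).$$

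Now put $N=\Sigma-D_v(I+(\beta J-\beta^2\bar v)\Sigma)$. We have $|1-f(c,u)^2-v|\le2|r|$ entrywise, and $b-\beta^2\bar v\to0$ in probability. Since $\|PP'\|_*\le\|P\|_F\|P'\|_F$, replacing $N'$ by $N$ costs at most $C\varepsilon$. The matrix $N$ does not depend on $k,K$. Letting $\varepsilon\to0$ and then $\rho\to0$ gives $\mathbb E\int\|N\|_*\,d\tau=o(d)$.

**Step 2: invert.** Transposing the definition of $N$ gives $\Sigma(I-\beta JD_v+\beta^2\bar vD_v)=D_v+N^\top$. Multiply on the right by $\sum_{j\le L}T_j$. By (5) the sum telescopes, and
$$\Sigma-\Sigma^L=\Sigma\big(T_{L+1}-\beta^2\bar vD_vT_L\big)+N^\top\sum_{j\le L}T_j.$$
Lemma 5 and (20) give
$$\limsup_dd^{-1}\,\mathbb E\int\|\Sigma-\Sigma^L\|_*\,d\tau\le C(1-\theta_0)^{L/2}. \tag{22}$$

**Step 3: pass to the Frobenius norm.** For fixed $L$, the operator norm of $\Sigma^L$ is bounded. By Lemma 5, $\langle\Sigma^{L'},\Sigma^L\rangle=\|\Sigma^L\|_F^2+o_{\mathbb P}(d)$ for $L'\ge L$. Use (22) with $L'\to\infty$ to get $\mathbb E\int\langle\Sigma-\Sigma^L,\Sigma^L\rangle\,d\tau=o(d)$. By (20) and (21),
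$$\frac1d\,\mathbb E\int\|\Sigma-\Sigma^L\|_F^2\,d\tau\to\int\mathbb EV_\gamma^2\,\big(\theta^{-1}-G_L(1-\theta)\big)\,d\tau.$$
This tends to zero as $L\to\infty$. ∎

### C.2 Proof of Theorem 3

For $v,v'\in[0,1]^d$ in the ball of Algorithm 2, (21) gives
$$\tfrac1d\|\Sigma^L(v)-\Sigma^L(v')\|_F^2=\sum_{j\le L}\beta^{2j}\big\|v^{\otimes(j+1)}-v'^{\otimes(j+1)}\big\|^2+o_{\mathbb P}(1)\le\Lambda\|v-v'\|_d^2+o_{\mathbb P}(1).$$
The tensor norms are induced by $\|\cdot\|_d$. The constant $\Lambda=\sum_{j\ge0}(j+1)^2(1-\theta_0/2)^j$ does not depend on $L$. By (20), $v_\tau$ lies in the ball with probability tending to one.

We may assume that $\|\hat J\|_{\rm op}\le4$. Replacing $J$ by $\hat J$ then changes $\Sigma^L$ by $o_{\mathbb P}(1)$ in operator norm, uniformly in $v$.

Run (19) from $y$ with a fresh Brownian motion, and use its increments as the vectors $\sqrt h\,g_j$. Let $E_j=\mathbb E\|m_{\tau_0+jh}-\hat m_j\|_d^2$. Projections are contractions, so Itô's isometry gives
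$$E_{j+1}\le(1+C\Lambda h)E_j+C\,\mathbb E\int_{\tau_0+jh}^{\tau_0+(j+1)h}\Big(\tfrac1d\|\Sigma_\tau-\Sigma^L(v_\tau)\|_F^2+\Lambda\|m_\tau-m_{\tau_0+jh}\|_d^2\Big)d\tau+o(1).$$
Since $m_\tau$ is a martingale in $[-1,1]^d$, the integrals of $\mathbb E\|m_\tau-m_{\tau_0+jh}\|_d^2$ sum to at most $h$. By Gronwall's inequality, the final error is at most
$$Ce^{C\Lambda\tau_1}\Big(E_0+\Lambda h+\tfrac1d\,\mathbb E\int\|\Sigma_\tau-\Sigma^L(v_\tau)\|_F^2\,d\tau\Big)+o(1).$$

Draw $\tilde x$ from $\mu_{y_{\tau_1}}$. Given the inputs it has law $\mu_y$, and $\mathbb E\|\tilde x-m_{\tau_1}\|_d^2\to\mathsf e(\gamma(\tau_1))$. Taking signs at most doubles the distance to $\tilde x$.

Choose $\tau_1$ large, and then $h$ small. Finally choose $L,k,K$ by Lemma 6 and Theorem 1. ∎

### C.3 Proof of Theorem 4

**Lemma 7.** *Let Assumption 1 hold, and fix $\varepsilon>0$. There are $\tau_0,\eta>0$ such that independent samples $x,x'$, with independent observations $y,y'$ at level $\tau_0$, satisfy*
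$$\mathbb P\big(R(x,x')\ge q-\eta,\ \mathsf W_{2,d}^2(\mu_y,\mu_{y'})>\varepsilon\big)\to0.$$

*Proof.* Run (19) from $y$ and from $y'$ with the same Brownian motion. Each process has the correct marginal law, so (20) and Lemma 6 apply to both. Let $\mathbb E_0$ denote expectation given $(J,y,y')$, and put
$$\Delta_m=\mathbb E_0\|m_\tau-m'_\tau\|_d^2,\qquad\Delta_v=\mathbb E_0\|v_\tau-v'_\tau\|_d^2.$$

**Step 1: differential inequalities.** For $p,p'\in[-1,1]^d$, (20) and (21) give
$$\tfrac1d\|D_p\Sigma^L(v)-D_{p'}\Sigma^L(v')\|_F^2=G_L(1-\theta)\|pv-p'v'\|_d^2+2\,\overline{pvp'v'}\,\big[G_L(1-\theta)-G_L(\beta^2\overline{vv'})\big]+o_{\mathbb P}(1).$$
Here $\beta^2\overline{vv'}=1-\theta-\beta^2\|v-v'\|_d^2/2+o_{\mathbb P}(1)$. On $[0,1-\theta]$ we have $G_L\le\theta^{-1}$ and $0\le G_L'\le\theta^{-2}$. Letting $L\to\infty$ by Lemma 6,
$$\tfrac1d\|D_p\Sigma-D_{p'}\Sigma'\|_F^2\le\frac{\|pv-p'v'\|_d^2}\theta+\frac{\beta^2}{\theta^2}\|pv\|_d\|p'v'\|_d\|v-v'\|_d^2+\mathrm{err}. \tag{23}$$
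Here and below, err tends to zero in $L^1(\mathbb P\otimes d\tau)$.

The drift of $\|m-m'\|_d^2$ is $d^{-1}\|\Sigma-\Sigma'\|_F^2$. The drift of $\|v-v'\|_d^2$ is
$$\frac4d\|D_m\Sigma-D_{m'}\Sigma'\|_F^2-\frac2d\sum_i(v_i-v_i')\big(\|\Sigma_{i\cdot}\|_2^2-\|\Sigma'_{i\cdot}\|_2^2\big).$$
By (21) and Lemma 6, the last term, with its sign, equals $-2\theta^{-1}\overline{(v-v')(v^2-v'^2)}+\mathrm{err}$. Its main part is nonpositive.

Apply (23) with $(p,p')=(1,1)$ and with $(p,p')=(m,m')$. The map $a\mapsto a(1-a^2)$ is 2-Lipschitz on $[-1,1]$, and $d\tau=\theta\,d\gamma$. We obtain
$$\frac{d\Delta_m}{d\gamma}\le\frac{\Delta_v}\theta+\mathrm{err},\qquad\frac{d\Delta_v}{d\gamma}\le16\Delta_m+\frac{4\beta^2\mathbb E[M_\gamma^2V_\gamma^2]}\theta\Delta_v+\mathrm{err}. \tag{24}$$

**Step 2: the growth exponent is less than one.** We claim that there are $\iota>0$, $\alpha\in[0,1)$ and $C$ such that
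$$\frac{4\beta^2\mathbb E[M_\gamma^2V_\gamma^2]+\iota}{\theta(\gamma)}\le\frac\alpha\gamma+C\qquad\text{for all }\gamma>0.$$
This is immediate if $\theta(0)>0$. Otherwise $\theta(\gamma)\sim\gamma\beta^2\mathbb E[6V^3-4V^2]$ as $\gamma\to0$. It then suffices that $4\mathbb E[V^2-V^3]<\mathbb E[6V^3-4V^2]$, which is the second alternative in Assumption 1.

Write $\gamma_i=\gamma(\tau_i)$. Apply Gronwall's inequality to $\Delta_v+\iota\Delta_m$ in (24), and use $\Delta_v\le4\Delta_m$. This gives
$$\Delta_m(\gamma_1)\le C(\gamma_1)\,\gamma_0^{-\alpha}\,\Delta_m(\gamma_0)+o_{\mathbb P}(1),$$
where $C(\gamma_1)$ does not depend on $\gamma_0$.

**Step 3: the initial distance.** We have $R(m(y),m(y'))=\mathbb E_0R(x,x')$. The estimator $R(y,y')/\tau_0^2$ of $R(x,x')$ has mean squared error $O(1/d)$, so this conditional expectation does too. Also $\|m(y)\|_d^2\to1-\mathsf e(\gamma_0)\le q+\gamma_0$, and likewise for $y'$.

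Take $\eta=\gamma_0$. On the event $R(x,x')\ge q-\eta$, we get $\Delta_m(\gamma_0)\le4\gamma_0+o_{\mathbb P}(1)$.

Drawing independently from the two terminal posteriors couples $\mu_y$ and $\mu_{y'}$. On the same event,
$$\mathsf W_{2,d}^2(\mu_y,\mu_{y'})\le4C(\gamma_1)\gamma_0^{1-\alpha}+2\mathsf e(\gamma_1)+o_{\mathbb P}(1).$$
Choose $\gamma_1$ large and then $\gamma_0$ small. ∎

*Proof of Theorem 4.* Take $\tau_0,\eta$ from Lemma 7, decreasing $\eta$ if needed so that (O2) applies. Besides the stored samples of Algorithm 2, use $K'$ further training samples $x_1,\dots,x_{K'}$. The generator picks $a\le K'$ uniformly and runs Algorithm 2 on $\tau_0x_a+\sqrt{\tau_0}g$.

Put $\nu_x=\mathbb E_g\,\mu_{\tau_0x+\sqrt{\tau_0}g}$ and $\nu=K'^{-1}\sum_a\nu_{x_a}$. By Theorem 3 and convexity of $\mathsf W_{2,d}^2$, we can ensure that $\mathbb E\,\mathsf W_{2,d}^2(\hat\mu,\nu)\le\varepsilon+o(1)$.

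Let $x'_1,\dots,x'_{K'}$ be an independent batch. Since $\mathbb E[\nu_{x'_a}\mid J]=\mu$, convexity gives
$$\mathbb E\,\mathsf W_{2,d}^2(\nu,\mu)\le\mathbb E\min_\sigma\frac1{K'}\sum_a\mathsf W_{2,d}^2(\nu_{x_a},\nu_{x'_{\sigma(a)}}),$$
where $\sigma$ ranges over permutations.

To construct $\sigma$, draw $K_0$ reference samples. Label each point of both batches by the first reference with which its overlap exceeds $q-\eta/2$. By (O3), for large $K_0$ a point has no label with probability at most $\varepsilon$. Given $J$ and the references, the labels are independent and identically distributed. We can therefore match points with equal labels, leaving an expected unmatched fraction of at most $\varepsilon+\sqrt{2K_0/K'}$.

By (O2), all matched pairs have overlap at least $q-\eta$ with probability tending to one. By Lemma 7, convexity, and a union bound over the $K'^2$ pairs, each matched pair costs at most $\varepsilon+o_{\mathbb P}(1)$. Every other pair costs at most $4$.

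For large $K'$ this gives $\mathbb E\,\mathsf W_{2,d}^2(\nu,\mu)\le6\varepsilon+o(1)$. The triangle inequality and a rescaling of $\varepsilon$ finish the proof. ∎

### C.4 Proof of Lemma 1

For $\beta\le1$ we have $V=1$, and the assumption holds. For $\beta>1$, let $\chi=\zeta([0,q))$. Lopatto [Lop26, Theorem 1.2 and Section 6] proves that
$$\beta^2\mathbb EV^2=1,\qquad\chi=\frac{2\,\mathbb E[M^2V^2]}{\mathbb EV^3},\qquad\chi\Big(4-\chi+\frac1{\beta^2q}\Big)\le2.$$
Since $M^2=1-V$, Assumption 1 is equivalent to $\chi<1/2$.

Suppose that it fails. The left side of the inequality is increasing in $\chi\in[0,1]$, so $\chi\ge1/2$ forces $\beta^2q\ge2$. By the Cauchy–Schwarz inequality,
$$\beta^2(1-q)=\beta^2\mathbb EV\ge\beta^2\frac{(\mathbb EV^2)^2}{\mathbb EV^3}\ge\frac54.$$
Adding the two bounds gives $\beta^2\ge13/4$. ∎
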